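# The Smoothness Threshold for O(1/n) Approximation by Three-Layered Networks — Error Bounds for Arbitrary Input Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata proved that a three-layered network with $n$ bell-shaped units attains mean square error $O(1/n)$, for every input density, if the hyperplane projections of a compactly supported target on $\mathbb R^m$ have Hölder smoothness $s>m$. We determine how far this condition can be relaxed when $m\ge2$. The conclusion holds for every $s>m-\frac12$ and every bell-shaped activation. It fails at $s=m-\frac12$ for Gaussian and logistic bells with arbitrary weights, and for any bell with polynomially bounded output weights. Some such restriction is necessary. For smooth, rapidly decreasing bells and inputs in a ball, we also find the exact worst-case order, for all $s>m-1$, of networks whose hidden layer is drawn independently of the target. At the threshold it is $(\log n)^2/n$. Under the same restrictions as above, adapting the hidden layer can at best replace $n$ by $n\log n$.

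## 1 Overview

Jones [7] and Barron [1] showed that three-layered networks with $n$ hidden units approximate certain functions with mean square error $O(1/n)$. Murata [13] obtained such a bound from an integral transform $T$, now called the ridgelet transform. His bound holds for every input density, provided that $T$ is integrable. His Theorem 3 gives a sufficient condition for this: the integrals of the target over parallel hyperplanes should have Hölder smoothness $s>m$, uniformly in the direction. He left open how much smoothness the conclusion really needs.

Later work has followed two main lines. One sharpens the rate for targets that have a representation of finite total weight. Makovoz [11], Siegel and Xu [15] and Wang [16] obtained results of this kind, and Mao, Siegel and Xu [12] showed that, for threshold units, the Sobolev space $H^{(m+1)/2}$ consists of such targets. The other line measures the error with Lebesgue measure. It includes the Sobolev bounds of Petrushev [14] and of Maiorov and Meir [9], the ridgelet spaces of Candès [3], and the Radon-domain spaces of He and Tian [6].

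Neither line locates the threshold in Murata's theorem. For $s<m$ a representation of finite weight need not exist, as we shall see. Projections of smoothness $s$ put the target in $H^r$ for $r<s-(m-1)/2$. When $s\le m-\frac12$, these spaces contain unbounded functions and give no bound that is uniform over input densities.

We first apply random coding to each scale of the target separately. A steep bell is active on only a small fraction of the inputs, and this saves half a derivative. Murata noticed the small norm of steep units in Appendix C of [13]. A related observation underlies the weighted variation spaces of DeVore, Nowak, Parhi and Siegel [4].

Next we prove lower bounds. The main construction gives targets with controlled projections whose values on a grid correlate with prescribed signs. At $s=m-\frac12$, logarithmically many scales contribute equally and with the same sign. This produces one target and one density for which the error is not $O(1/n)$, under either of the conditions (I) and (II) of Section 3.2.

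Finally we show that for $m-1<s<m$ the total output weight may be forced to diverge. So $m$ is the threshold for Murata's method, and $m-\frac12$ is the threshold for his conclusion.

## 2 Integral Representation of Functions with Smooth Projections

Throughout, $m\ge2$, $B$ is the closed unit ball, $S$ is the unit sphere, and $de$ is the uniform probability measure on $S$. Positive constants $c,C$ may depend on $m$, $s$, the activation and other fixed data. They do not depend on the target, the density or $n$.

A *bell-shaped function* $\phi$ is a positive, unimodal, integrable function with maximum 1. A network with $n$ units is a function

$$g(x)=\sum_{i=1}^n c_i\,\phi(a_i\cdot x-b_i).$$

The pairs $(a_i,b_i)$ form its *hidden layer*, and the $c_i$ are its *output weights*.

**Definition 1** Let $s=k+\alpha>m-1$, with $k$ an integer and $0<\alpha\le1$. For a continuous real function $f$ supported in $B$, put

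$$f_e(z)=\int_{e\cdot x=z}f(x)\,dx^{(m-1)},\qquad
[f]_s=\sup_{e\in S,\ z\ne z'}\frac{|f_e^{(k)}(z)-f_e^{(k)}(z')|}{|z-z'|^\alpha}.$$

The class $\mathcal F^s$ consists of those $f$ for which every $f_e$ is in $C^k(\mathbb R)$ and $[f]_s\le1$.

Up to normalization, Murata's condition is the case $k=m$. We write

$$\gamma=s-m+1>0,\qquad t=s-m+\tfrac12=\gamma-\tfrac12 .$$

We begin by splitting $f\in\mathcal F^s$ into scales. Take an even smooth function $\eta$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Define $G_\lambda(e,z)$ through its Fourier transform in $z$:

$$\hat G_\lambda(e,\omega)=\frac{\operatorname{area}(S)}{2(2\pi)^{m-1}}\,|\omega|^{m-1}\eta(\omega/\lambda)\,\widehat{f_e}(\omega).$$

Since $\widehat{f_e}(\omega)=\hat f(\omega e)$, the function $\int_S G_\lambda(e,e\cdot x)\,de$ has Fourier transform $\eta(|\xi|/\lambda)\hat f(\xi)$. It therefore tends to $f$ uniformly as $\lambda\to\infty$.

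Put $\lambda_j=2^j$, $D_0=G_1$ and $D_j=G_{\lambda_j}-G_{\lambda_{j-1}}$ for $j\ge1$. Then

$$f(x)=\sum_{j\ge0}\int_S D_j(e,e\cdot x)\,de,\qquad |D_j(e,z)|\le C\lambda_j^{-\gamma}(1+|z|)^{-2}. \tag{1}$$

To verify the estimate for $j\ge1$, write

$$D_j(e,z)=\lambda_j^{m-1}\int K(u)f_e(z-u/\lambda_j)\,du,$$

where $K$ is a Schwartz function with all moments zero. Taylor's formula gives the bound $C\lambda_j^{m-1-s}$. For $|z|\ge2$, use instead the decay of $K$ and the fact that $f_e$ is bounded and supported in $[-1,1]$. For $j=0$ the convolution kernel is $O((1+|z|)^{-2})$, because the second derivative of $|\omega|^{m-1}\eta(\omega)$ is a finite measure. In particular, (1) gives $\sup|f|\le C$.

Since $\hat\phi(0)>0$, we may dilate $\phi$ so that $\hat\phi$ has no zero in $[-1,1]$. This does not change the set of networks. By Wiener's lemma there is a real $w\in L^1(\mathbb R)$ with $\hat w\hat\phi=1$ on $[-1,1]$. Set $T_j(e,\cdot)=D_j(e,\cdot/\lambda_j)*w$. The $j$-th term of (1) becomes

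$$F_j(x)=\int_S\int_{\mathbb R}T_j(e,b)\,\phi(\lambda_je\cdot x-b)\,db\,de. \tag{2}$$

Let $p_j$ be the probability density proportional to $(1+|\cdot|/\lambda_j)^{-2}*|w|$. It does not depend on $f$, and

$$0<p_j(b)\le\frac1{2\lambda_j},\qquad |T_j(e,b)|\le C\lambda_j^{1-\gamma}p_j(b). \tag{3}$$

For lower bounds we need to go the other way, and build members of $\mathcal F^s$ from ridge functions. Fix a smooth $\chi$ supported in $B$ with $\chi(x)=1$ for $|x|\le\frac12$.

**Lemma 1** *Let $H(e,z)$ be measurable and smooth in $z$, with its $z$-derivatives of orders $0,\dots,m+k+1$ bounded by $M$. For $\lambda\ge1$ put*

$$u(x)=\chi(x)\int_S(\partial_z^mH)(e,\lambda e\cdot x)\,de .$$

*Then $[\lambda^{-\gamma}u]_s\le CM$. If $s$ is not an integer, the same bound holds for any finite or infinite sum of such functions $\lambda^{-\gamma}u$ in which each $\lambda$ is twice the preceding one.*

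The proof is in Appendix A. No regularity in the direction $e$ is required.

## 3 Application to Three-layered Networks

For a probability density $\mu$, define

$$e_n(f,\mu)=\inf_g\int(f-g)^2\mu\,dx,$$

where $g$ runs over networks with $n$ units. Let $E_n(s)$ be the supremum of $e_n(f,\mu)$ over $f\in\mathcal F^s$ and densities $\mu$ supported in $B$.

We also consider a hidden layer drawn from a distribution $\pi$ that is fixed before the target is seen. With the same range of $f$ and $\mu$, put

$$E_n^{\rm rand}(s)=\inf_\pi\ \sup_{f,\mu}\ \mathbb E_\pi\inf_{c_1,\dots,c_n}\int(f-g)^2\mu\,dx .$$

Our bounds are expressed by the function

$$r_s(n)=\begin{cases}n^{-2(s-m+1)}, & m-1<s<m-\frac12,\\[2pt] (\log n)^2/n, & s=m-\frac12,\\[2pt] n^{-(2s-m+1)/m}, & s>m-\frac12 .\end{cases}$$

The first and last expressions equal $n^{-1-2t}$ and $n^{-1-2t/m}$. We always take $n\ge2$.

### 3.1 Approximation Bound by Random Coding at Each Scale

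Draw $n_j$ independent points $(e_i,b_i)$ from $p_j(b)\,db\,de$ and form

$$g_j(x)=\frac1{n_j}\sum_{i=1}^{n_j}\frac{T_j(e_i,b_i)}{p_j(b_i)}\,\phi(\lambda_je_i\cdot x-b_i).$$

Its expectation is $F_j(x)$. By (3), at every $x\in\mathbb R^m$,

$$\operatorname{Var}g_j(x)\le\frac{C\lambda_j^{2-2\gamma}}{n_j}\iint\phi(\lambda_je\cdot x-b)^2p_j(b)\,db\,de\le\frac{C\lambda_j^{-2t}}{n_j}. \tag{4}$$

The last step uses $\int\phi^2<\infty$. It gains a factor $\lambda_j^{-1}$ over the estimate $\phi\le1$.

Use the scales $j\le J=\lceil\log_2n\rceil$ independently, with

$$n_j=\lceil n\lambda_j^{-t}/\Sigma\rceil,\qquad \Sigma=\sum_{j=0}^J\lambda_j^{-t}.$$

The network $g=\sum_{j\le J} g_j$ has at most $3n$ units. By (1), the omitted scales are bounded by $Cn^{-\gamma}$. Hence

$$\mathbb E\,(f(x)-g(x))^2\le C\left(\Sigma^2/n+n^{-1-2t}\right).$$

The sum $\Sigma$ has order $n^{-t}$, $\log n$ or $1$ according as $t<0$, $t=0$ or $t>0$. The output weights are at most $C\max(1,n^{1-\gamma})=o(n)$. Replacing $n$ by $\lfloor n/3\rfloor$, and using the zero network for small $n$, proves part (a) of the following theorem.

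**Theorem 1** *Let $s>m-1$ and let $\phi$ be bell-shaped. In each case below there is a distribution of hidden layers with $n$ units such that, for every $f\in\mathcal F^s$, output weights $|c_i|\le n$ can be chosen to give the stated bound.*

*(a) For all $x\in\mathbb R^m$,*

$$\mathbb E\,(f(x)-g(x))^2\le\begin{cases}Cr_s(n),& s\le m-\frac12,\\ C/n,& s>m-\frac12.\end{cases}$$

*(b) If $\phi$ is a Schwartz function and $s>m-\frac12$, then $\mathbb E\,(f(x)-g(x))^2\le Cr_s(n)$ for all $x\in B$.*

Part (b) is proved in Appendix B. Integration against $\mu$ gives the same bounds for $e_n(f,\mu)$, for every density in (a) and every density on $B$ in (b).

### 3.2 Lower Bounds

When the hidden layer may depend on the target, we assume one of two conditions on the bell-shaped networks.

**(I)** The weights are unrestricted, and $\phi(z)=U(e^{P(z)})/V(e^{P(z)})$ for real polynomials $P,U,V$ with $V>0$ on $(0,\infty)$.

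**(II)** The bell $\phi$ and the hidden layer are arbitrary, and the infimum defining $e_n$ is restricted to $|c_i|\le n^A$ for a fixed $A\ge1$.

Condition (I) covers the Gaussian. It also covers both bells that Murata builds from a sigmoid, when the sigmoid is logistic: its derivative and the difference of two translates. The networks of Theorem 1 are admissible under (II).

**Theorem 2** *Let $s>m-1$.*

*(a) For every bell-shaped $\phi$, $E_n^{\rm rand}(s)\ge c\,r_s(n)$.*

*(b) Under (I) or (II), $E_n(s)\ge c\,r_s(n\log n)$.*

*(c) If $\phi(z)=e^{-z^2}$ and $s<m-\frac12$, then $E_n(s)\ge c\,r_s(n)$ with unrestricted weights.*

The proof is in Appendix C. For Schwartz bells, Theorems 1 and 2 give

$$E_n^{\rm rand}(s)\asymp r_s(n)\qquad\text{for all }s>m-1 .$$

If (I) or (II) also holds, they determine $E_n(s)$ up to logarithms. For Murata's own class $s=m+\alpha$, the resulting power is $n^{-1-(1+2\alpha)/m}$. For Gaussian units below the threshold, the order of $E_n(s)$ is exactly $n^{-2(s-m+1)}$.

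The change of behaviour at $m-\frac12$ comes from concentrated inputs. For a Schwartz bell and a bounded density on $B$, the bound $O(n^{-1-2t/m})$ remains valid at and below the threshold, in agreement with the Sobolev theory [14]. See the end of Appendix B.

### 3.3 A Counterexample at the Threshold

In Theorem 2 the target and the density vary with $n$. To refute an $O(1/n)$ statement we need a fixed pair.

Assume (I) or (II), and let $s=m-\frac12$. Choose integers $n_l$ with $\log n_l\ge2^{l^2}$ for $l\ge1$. Theorem 2(b) gives $f_l\in\mathcal F^s$ and densities $\mu_l$ on $B$ such that

$$e_{n_l}(f_l,\mu_l)\ge c\,\frac{\log n_l}{n_l}.$$

The balls $B_l$ of radius $4^{-l}$ centred at $z_l=(2\cdot4^{-l},0,\dots,0)$ are disjoint and lie in $B$. Put

$$f(x)=\sum_{l\ge1}4^{-l}f_l\big(4^l(x-z_l)\big),\qquad
\mu(x)=\sum_{l\ge1}2^{-l}4^{lm}\mu_l\big(4^l(x-z_l)\big).$$

The first series converges uniformly. Shrinking the support by a factor $r$ multiplies $[\,\cdot\,]_s$ by $r^{m-1-s}=r^{-1/2}$. Thus $[f]_s\le\sum_l2^{-l}=1$.

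Under either condition, the set of networks is invariant under affine changes of the input. Keeping only the error on $B_l$ gives

$$e_{n_l}(f,\mu)\ge c\,32^{-l}\,\frac{\log n_l}{n_l}.$$

A constant multiple of $f$ also belongs to each $\mathcal F^s$ with $m-1<s<m-\frac12$. Together with Theorem 1(a), this proves our main result.

**Theorem 3** *Assume (I) or (II). There are $f\in\mathcal F^{m-1/2}$ and a density $\mu$ on $B$ such that*

$$\limsup_{n\to\infty}\frac{n\,e_n(f,\mu)}{(\log n)^{1-\delta}}=\infty\qquad\text{for every }\delta>0 .$$

*Consequently, for $s>m-1$, the bound $e_n(f,\mu)=O(1/n)$ holds for every $f\in\mathcal F^s$ and every density on $\mathbb R^m$ if and only if $s>m-\frac12$.*

The assumption cannot simply be omitted. Appendix D constructs an artificial Schwartz bell for which, with unrestricted weights, $E_n(s)=O(1/n)$ for every $s>m-1$.

### 3.4 Relationship between Smoothness and Output Weights

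Murata suggested that a lack of smoothness may make the weights diverge. We prove a statement of this kind for the total output weight.

Write $e_1$ for the first coordinate of $e$. In Lemma 1 take $H(e,z)=e_1^m\cos(z/e_1-m\pi/2)$ when $e_1\ge\frac12$, and $H=0$ otherwise. The resulting function

$$v_\lambda(x)=\chi(x)\int_{e_1\ge1/2}\cos(\lambda\,e\cdot x/e_1)\,de$$

satisfies, with a constant $c_0>0$,

$$[\lambda^{-\gamma}v_\lambda]_s\le C,\qquad v_\lambda(z,0,\dots,0)=c_0\cos\lambda z\quad(|z|\le\tfrac12). \tag{5}$$

Let $m-1<s<m$, so that $0<\gamma<1$. By Lemma 1, a small multiple $f$ of $\sum_{j\ge0}2^{-\gamma j}v_{2\pi2^j}$ lies in $\mathcal F^s$. On the segment in (5), its Fourier coefficient at frequency $2^j$ is a fixed nonzero multiple of $2^{-\gamma j}$. This is not $O(2^{-j})$, so $f$ has infinite variation on the segment.

Suppose that networks with $\sum_i|c_i|\le W$ converge to $f$ in $L^2(B)$. By unimodality, each has variation at most $2W$ on every line. The same is true after convolution with a smooth probability density $\zeta$ of small support. These convolutions converge pointwise on the segment to $f*\zeta$, which therefore has variation at most $2W$ there. Shrinking the support of $\zeta$ gives the same bound for $f$, a contradiction.

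**Theorem 4** *For $m-1<s<m$ there is $f\in\mathcal F^s$ such that every sequence of bell-shaped networks converging to $f$ in $L^2(B)$ has $\sum_i|c_i|\to\infty$.*

If the transform $T$ is integrable, Murata's construction gives convergent networks of bounded total weight. So this target has a non-integrable transform for every admissible decomposing kernel. For $s>m-\frac12$ it nevertheless has error $O(1/n)$ for every density.

## 4 Conclusion

The smoothness in Murata's theorem can be lowered from $s>m$ to $s>m-\frac12$. It can be lowered no further for Gaussian and logistic bells, or for any bell with polynomially bounded output weights. For Schwartz bells and inputs in the ball, we determined the worst-case order for target-independent hidden layers at every $s>m-1$.

For adapted hidden layers a logarithmic gap remains, except for Gaussian units below the threshold. In particular, at the threshold we have shown only that $c\log n\le nE_n\le C(\log n)^2$ under (I) or (II). We have not studied how the constants depend on $m$.

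## Appendix

### A Proof of Lemma 1

Fix $v\in S$ and write $e=(e\cdot v)v+e'$ with $e'\perp v$. The direction $e$ contributes

$$\int_{v^\perp}\chi(zv+y)\,(\partial_z^mH)\big(e,\lambda(e\cdot v)z+\lambda e'\cdot y\big)\,dy$$

to the projection $u_v(z)$. Differentiate $l\le k+1$ times in $z$. Each resulting term is bounded by $CM\lambda^l$. If $e'\ne0$, integrating by parts $m$ times along $e'$ also bounds it by $CM\lambda^l(\lambda|e'|)^{-m}$.

The set $\{e:|e'|\le r\}$ has measure at most $Cr^{m-1}$. Therefore

$$|u_v^{(l)}(z)|\le CM\lambda^l\int_S\min\{1,(\lambda|e'|)^{-m}\}\,de\le CM\lambda^{l-m+1}.$$

The cases $l=k$ and $l=k+1$ give

$$\lambda^{-\gamma}|u_v^{(k)}(z+h)-u_v^{(k)}(z)|\le CM\lambda^{-\alpha}\min(1,\lambda|h|)\le CM|h|^\alpha .$$

If $\alpha<1$, summing the middle expression over a doubling sequence of $\lambda$ still gives at most $CM|h|^\alpha$. The series of functions converges uniformly, and its projections converge in $C^k$. ∎

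### B Proof of Theorem 1(b)

At coarse scales we subtract a local interpolant before sampling. This device is used in [15] and [6].

Put $\Lambda=n^{1/m}$ and $j_0=\lceil\frac12\log_2\Lambda\rceil$, and assume that $n$ is large. Merge all scales $j\le j_0$ by replacing $D_{j_0}$ with $G_{\lambda_{j_0}}$. Representation (2) still holds. We have $|T_j|\le M_j$, where $M_{j_0}=C$ and $M_j=C\lambda_j^{-\gamma}$ for $j>j_0$.

Consider $j\ge j_0$ with $\lambda=\lambda_j\le\Lambda$, and let $x\in B$. Since $\phi$ is a Schwartz function and $\lambda\ge n^{1/(2m)}$, discarding $|b|>2\lambda$ in (2) at all these scales causes an error smaller than any fixed negative power of $n$. What remains is

$$\lambda\int_\Theta \widetilde T(\theta)\Phi_x(\theta)\,d\theta,\qquad \Theta=S\times[-2,2],$$

where $\theta=(e,\beta)$, $\widetilde T(\theta)=T_j(e,\lambda\beta)$ and $\Phi_x(\theta)=\phi(\lambda(e\cdot x-\beta))$. The last formula defines $\Phi_x$ on all of $\mathbb R^{m+1}$.

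Partition $\mathbb R^{m+1}$ into cubes of side $\delta=(\lambda\Lambda)^{-1/2}$. At most $C\delta^{-m}$ cubes $Q$ meet $\Theta$, and each has $|Q\cap\Theta|\le C\delta^m$ in the measure $d\theta$.

Fix an integer $q\ge m/2+4|t|+1$. Let $I_Q$ be tensor Lagrange interpolation on $Q$ with $q$ equally spaced nodes in each coordinate. Since $\lambda\delta\le1$, the argument of $\phi$ varies by at most $C$ on $Q$. Hence

$$|(\Phi_x-I_Q\Phi_x)(\theta)|\le C(\lambda\delta)^q(1+\lambda|e\cdot x-\beta|)^{-1}\qquad(\theta\in Q).$$

Choose independent uniform points $\theta_Q\in Q\cap\Theta$, omitting null cells, and use

$$\lambda\sum_Q\left[\int_{Q\cap\Theta}\widetilde T\,I_Q\Phi_x\,d\theta+|Q\cap\Theta|\,\widetilde T(\theta_Q)\,(\Phi_x-I_Q\Phi_x)(\theta_Q)\right].$$

This estimator is unbiased. As a function of $x$, it is a network with at most $q^{m+1}+1$ units per cube, and so at most $Cn(\lambda/\Lambda)^{m/2}$ units in all. Its hidden layer does not depend on $f$, and its output weights are at most $C\Lambda$. Its variance is at most

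$$CM_j^2\lambda\,\delta^m(\lambda\delta)^{2q}=\frac{CM_j^2\lambda}{n}\left(\frac\lambda\Lambda\right)^{q-m/2}.$$

By the choice of $q$, these variances, including the one for $j_0$, sum to at most $C\Lambda^{-2t}/n$.

For $\lambda_j>\Lambda$ and $j\le J$, apply (4) with $n_j=\lceil n(\Lambda/\lambda_j)^t\rceil$. Since $t>0$, this uses at most $Cn$ units and adds variance at most $C\Lambda^{-2t}/n$. The scales beyond $J$ have squared size at most $Cn^{-1-2t}$.

The total error is thus $O(n^{-1-2t/m})$ with $O(n)$ units. Replacing $n$ by a small multiple of itself completes the proof. ∎

For the remark in Section 3.2, note that the estimate for $\lambda_j\le\Lambda$ did not use $t>0$. For the other scales, Plancherel's theorem and (1) give

$$\int F_j^2\,dx\le C\lambda_j^{1-m}\iint D_j^2\,dz\,de\le C\lambda_j^{-m-2t}.$$

If $\mu$ is bounded, discarding all $\lambda_j>\Lambda$ therefore costs at most $C\|\mu\|_\infty n^{-1-2t/m}$.

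### C Proof of Theorem 2

For an integer $L\ge2$, put $N=L^m$ and

$$X=\frac1{4\sqrt m\,L}\{1,\dots,L\}^m,\qquad \langle u,v\rangle_X=\frac1N\sum_{x\in X}u(x)v(x),\qquad \Delta=\sqrt{r_s(N)}.$$

Norms and distances on $X$ refer to this inner product. Let $\varepsilon$ be uniform on $\{-1,1\}^X$.

**Lemma 2** *There are constants $c_1,C_1>0$, independent of $N$, and targets $f_\varepsilon\in\mathcal F^s$ with*

$$\|f_\varepsilon\|_X\le C_1\Delta,\qquad \mathbb E\langle f_\varepsilon,\varepsilon\rangle_X\ge c_1\Delta .$$

*Proof.* Take a nonzero real smooth $\rho$ supported in $[-1,1]$, and put $\psi=\rho^{(m)}$. For $L\le\lambda\le N$ and $y\in\mathbb R^X$, define

$$Z_y(e,b)=\sum_{x\in X}y(x)\psi(\lambda e\cdot x-b).$$

With $\tau=\operatorname{sign}Z_\varepsilon$, put

$$u_\lambda(x)=\chi(x)\iint\tau(e,b)\psi(\lambda e\cdot x-b)\,db\,de .$$

Lemma 1 applies with $H(e,\cdot)=\tau(e,\cdot)*\rho$. Since $\chi=1$ on $X$,

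$$N\langle u_\lambda,y\rangle_X=\iint\tau Z_y\,db\,de. \tag{6}$$

We first bound the correlation from below. Put $Y(e,b)=\sum_{x\in X}\psi(\lambda e\cdot x-b)^2$, so that $\iint Y=N\int\psi^2$. The terms belonging to $x\ne x'$ overlap only when $\lambda|e\cdot(x-x')|\le2$. Such directions have measure at most $C/(\lambda|x-x'|)$. Since $m\ge2$,

$$\sum_{x'\ne x}|x-x'|^{-1}\le CL\sum_{l=1}^Ll^{m-2}\le CN .$$

It follows that $\iint Y^2\le C(N+N^2/\lambda)\le CN^2/\lambda$. The inequalities of Khintchine and Hölder now give

$$\mathbb E\iint|Z_\varepsilon|\ge c\iint Y^{1/2}\ge c\,\frac{(\iint Y)^{3/2}}{(\iint Y^2)^{1/2}}\ge c\sqrt{N\lambda}.$$

By (6),

$$\mathbb E\langle u_\lambda,\varepsilon\rangle_X\ge c\sqrt{\lambda/N}. \tag{7}$$

Next we bound the norm. Let $\tilde\rho(z)=\int\rho(z+b)\rho(b)\,db$, which is supported in $[-2,2]$. Then

$$\iint Z_y^2=\sum_{x,x'}y(x)y(x')\,\Gamma(\lambda|x-x'|),\qquad \Gamma(r)=(-1)^m\int_S\tilde\rho^{(2m)}(re_1)\,de .$$

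The density of $e_1$ is smooth on $[-\frac12,\frac12]$. For $r\ge4$ we can integrate by parts $2m$ times, so $|\Gamma(r)|\le C(1+r)^{-2m}$ for all $r$.

Because $\lambda\ge L$, the points of $\lambda X$ are separated by a fixed constant. The absolute row sums of the matrix $\Gamma(\lambda|x-x'|)$ are therefore bounded, and $\iint Z_y^2\le CN\|y\|_X^2$. Also $\tau$ vanishes for $|b|>\lambda+1$. Applying the Cauchy–Schwarz inequality in (6) gives

$$\|u_\lambda\|_X\le C\sqrt{\lambda/N}. \tag{8}$$

For $\lambda^{-\gamma}u_\lambda$, the bounds (7) and (8) both have size $\lambda^{-t}N^{-1/2}$. If $t<0$ take $\lambda=N$, and if $t>0$ take $\lambda=L$. If $t=0$, sum over all powers of two in $[L,N]$. Their number has order $\log N$, and the correlations (7) add. In each case Lemma 1 puts a fixed multiple of the result in $\mathcal F^s$. ∎

**Passage to a density.** Let $\mu$ be the density of $x+v$, where $x$ is uniform on $X$ and $v$ is independent and uniform on a small ball about the origin. For any family $\mathcal G$ of networks,

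$$\inf_{g\in\mathcal G}\int(f-g)^2\mu\,dx\ge\mathbb E_v\inf_{g\in\mathcal G}\|f(\cdot+v)-g(\cdot+v)\|_X^2. \tag{9}$$

There are finitely many $f_\varepsilon$. We can therefore choose the ball so small that $\mu$ is supported in $B$ and $\sup|f_\varepsilon(\cdot+v)-f_\varepsilon|\le c_1\Delta/4$ for all $\varepsilon$ and $v$.

**Proof of (a).** Fix a hidden layer and a shift $v$. The restrictions of the networks $g(\cdot+v)$ to $X$ form a subspace $\mathcal V$ of dimension at most $n$. Let $\Pi$ be the orthogonal projection onto it. Since $\|\varepsilon\|_X=1$ and $\mathbb E\|\Pi\varepsilon\|_X^2\le n/N$,

$$\mathbb E\operatorname{dist}(f_\varepsilon,\mathcal V)\ge\mathbb E\langle f_\varepsilon,\varepsilon-\Pi\varepsilon\rangle_X\ge\big(c_1-C_1\sqrt{n/N}\big)\Delta .$$

Choose $N\asymp n$ so that the right side is at least $c_1\Delta/2$. Use (9) and Jensen's inequality, and average over $v$ and the hidden layer. For every $\pi$, some $f_\varepsilon$ then has expected error at least $(c_1\Delta/4)^2\ge c\,r_s(n)$. ∎

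**Proof of (b).** We count sign patterns, as in [2] and [9]. We use Warren's bound [17] in the following form, which allows zero signs [5]: $p$ real polynomials of degree at most $D\ge1$ in $d$ variables have at most $(8\mathrm eDp)^d$ sign patterns.

Let $N\ge n$ and $h=c_1\Delta/4$. Let $\mathcal V$ be the set of restrictions to $X$ of admissible networks, and let $\mathcal V_0$ consist of its elements of norm at most $2C_1\Delta$. We claim that $\mathcal V_0$ has an $h$-net $\mathcal W\subset\mathcal V_0$ with

$$\log|\mathcal W|\le Cn\log N. \tag{10}$$

Under (I), each $g\in\mathcal V_0$ satisfies $\max_X|g|\le C\sqrt N\,h$. Its values are determined to within $h$ by the signs of the numbers $g(x)-lh$, for $x\in X$ and integers $|l|\le C\sqrt N+1$.

At the grid point indexed by $\iota\in\{1,\dots,L\}^m$, expand $P(a_i\cdot x-b_i)=\sum_\nu\theta_{i,\nu}\iota^\nu$ over multi-indices $|\nu|\le\deg P$. Then

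$$e^{P(a_i\cdot x-b_i)}=\prod_\nu y_{i,\nu}^{\,\iota^\nu},\qquad y_{i,\nu}=e^{\theta_{i,\nu}}>0 .$$

After multiplication by the positive denominators, each $g(x)-lh$ is a polynomial in the at most $Cn$ variables $c_i,y_{i,\nu}$. Its degree is at most $CnL^{\deg P}$, and there are at most $CN^{3/2}$ such polynomials. Choosing one element of $\mathcal V_0$ for each sign pattern that occurs proves (10).

Under (II), put $h'=h/(2n^{A+1})$. Each set $\{\phi>lh'\}$, $l\ge1$, is an interval or is empty, and at most $1/h'$ of them are nonempty. The values of one unit on $X$ are determined to within $h'$ by the signs of $a\cdot x-b-z$, where $z$ runs over the endpoints of these intervals. These are affine functions of $m+1$ variables. Since $1/h'$ is polynomially bounded in $N$, they have at most $N^C$ sign patterns.

Divide $[-n^A,n^A]$ into at most $N^C$ intervals of length at most $h/(2n)$. Suppose that corresponding units of two networks have the same patterns and have output weights in the same intervals. Then the networks differ by at most $h$ on $X$. This again proves (10).

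Since $0\in\mathcal V$ and $\|f_\varepsilon\|_X\le C_1\Delta$, we have $\operatorname{dist}(f_\varepsilon,\mathcal V)=\operatorname{dist}(f_\varepsilon,\mathcal V_0)$. The standard bound for the maximum of finitely many random sign sums gives

$$c_1\Delta\le\mathbb E\operatorname{dist}(f_\varepsilon,\mathcal V)+h+\mathbb E\max_{y\in\mathcal W}\langle y,\varepsilon\rangle_X
\le\mathbb E\operatorname{dist}(f_\varepsilon,\mathcal V)+h+2C_1\Delta\sqrt{\frac{2\log|\mathcal W|}N}.$$

Take $N\asymp n\log n$ with a sufficiently large constant. By (10) the last term is at most $c_1\Delta/4$, so some $f_\varepsilon$ has distance at least $c_1\Delta/2$ from $\mathcal V$. Admissible networks are invariant under shifts. Hence (9) gives

$$e_n(f_\varepsilon,\mu)\ge(c_1\Delta/4)^2\ge c\,r_s(n\log n).\qquad ∎$$

**Proof of (c).** Kalai, Moitra and Valiant [8] proved that a nontrivial linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2n-2$ real zeros. It follows that a Gaussian network has at most $2n-2$ strict sign changes along any line. Indeed, finitely many strict signs survive a small perturbation that makes the slopes along the line nonzero and distinct in modulus.

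Take $\lambda=16\pi n$ and $f=c\lambda^{-\gamma}v_\lambda\in\mathcal F^s$, as in (5). At the points $(l/(16n),0,\dots,0)$, $1\le l\le8n$, the values of $f$ alternate in sign and have modulus $cc_0\lambda^{-\gamma}$.

Group these points into $4n$ consecutive pairs. A network can have both signs strictly correct in at most $2n-2$ pairs. Its error is therefore at least $cc_0\lambda^{-\gamma}$ on at least a quarter of the points. Applying (9) to this point set, with sufficiently small shifts, gives a density on $B$ with $e_n(f,\mu)\ge c'n^{-2\gamma}=c'r_s(n)$. ∎

### D A Bell-shaped Function That Escapes the Lower Bound

We adapt an idea of Maiorov and Pinkus [10]. Let $\phi_0$ be a Schwartz bell equal to $e^{-z}$ for $z\ge1$. Choose smooth functions $h_l$, $l\ge1$, supported in $(-2,2)$, whose restrictions are dense in $C[-1,1]$. Choose $\delta_l>0$ with $\delta_l\|h_l\|_{C^l}\le e^{-4l-5}$, and put

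$$\phi(z)=\phi_0(z)+\sum_{l\ge1}\delta_l\,h_l(z-4l-2).$$

The perturbations have disjoint supports, and $\phi$ remains positive and decreasing on $[1,\infty)$. Thus $\phi$ is a Schwartz bell. For $|z|\le1$,

$$\phi(z+4l+2)-e^{-4l}\phi(z+2)=\delta_lh_l(z).$$

Every continuous ridge function on $B$ is therefore a uniform limit of networks with two units.

By (1), each $f\in\mathcal F^s$ with $s>m-1$ equals $\int_SG(e,e\cdot x)\,de$, where $G=\sum_jD_j$ is continuous and bounded by $C$. Averaging over $\lfloor n/2\rfloor$ independent uniform directions gives expected mean square error at most $C/n$ for every density on $B$. Replacing each ridge function by two units proves $E_n(s)\le C/n$. ∎
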